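# The Gradient Complexity of Group Sampling for Empirical Group DRO: Fixed Batches and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Group sampling builds a stochastic gradient for empirical Group Distributionally Robust Optimization (GDRO) from one sample of each of $m$ groups. Its analysis ignores which samples of different groups are evaluated together. We ask whether this pairing affects the number of gradients that an algorithm needs, and we show that it does. Consider $n$ samples per group, smooth Lipschitz losses, convex group risks and a Euclidean domain.

When the data are split once into $n$ batches, we reach duality gap $\varepsilon$ with $O(n+(n\ln m/\varepsilon)^{2/3})$ group-sampled gradients, improving on $O(n+\sqrt{n\ln m}/\varepsilon)$. Every randomized algorithm with such batches needs $\Omega(\min\{mn,(n/\varepsilon)^{2/3}\})$ of them, once this quantity exceeds a constant times $n\ln(2n)$.

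Recomposing the batches breaks this barrier. With a suitable code, the gradients of all $m$ group risks are recovered exactly from $(m+n)^{1+o(1)}$ group-sampled gradients, instead of $mn$. For $m\le n$ this gives complexity $n^{1+o(1)}+n^{3/4+o(1)}/\sqrt\varepsilon$, which is essentially the best known rate for a single group.

## 1 Introduction

GDRO trains a model to perform well on the worst of several subpopulations (Sagawa et al., 2020). Given samples $\xi_{i1},\dots,\xi_{in}$ from each group $i\in[m]$, its empirical version is the saddle-point problem

$$\min_{w\in\mathcal W}\max_{q\in\Delta_m}\Big\{F(w,q):=\sum_{i=1}^m q_iR_i(w)\Big\},\qquad R_i(w):=\frac1n\sum_{j=1}^n\ell(w;\xi_{ij}),\tag{1}$$

where $\Delta_m$ is the probability simplex. Yu et al. (2024) solve (1) by *group sampling*. Their algorithm, ALEG, picks one index $j_i$ for every group and evaluates

$$\Big(\ \sum_{i=1}^m q_i\nabla\ell(w;\xi_{ij_i})\ ;\ -\big[\ell(w;\xi_{1j_1}),\dots,\ell(w;\xi_{mj_m})\big]^\top\Big).\tag{2}$$

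We refer to one evaluation of (2) as a *call*. It is the output of one forward and one backward pass on a group-balanced batch: $m$ losses, but only one gradient vector. ALEG reaches accuracy $\varepsilon$ with $O(n+\sqrt{n\ln m}/\varepsilon)$ calls.

That analysis needs each $j_i$ to be uniform and uses nothing about their joint law. It holds equally for a *fixed pairing*, in which $j_1=\dots=j_m$ and the same $n$ batches are reused throughout. This suggests a question that, to our knowledge, has not been raised:

> *How many group-sampled gradients does empirical GDRO need, and does the answer depend on how the samples of different groups are paired?*

For a fixed pairing, we show that the optimal rate is $(n/\varepsilon)^{2/3}$, up to a factor $\ln^{2/3}m$, in the range of parameters given in Remark 4.6. Our algorithm learns the Jacobian of every batch from the calls that it makes anyway, and uses these models as control variates. The matching lower bound holds for all randomized algorithms, even with affine losses.

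We then show that a *free pairing*, in which the algorithm chooses $(j_1,\dots,j_m)$, is polynomially more powerful. Computing the gradient of one risk $R_i$ directly takes $n$ calls. For $m\le n$, we compute the gradients of *all* the risks with $n^{1+o(1)}$ calls, by composing the batches so that unwanted groups cancel in a Fourier transform.

As an example, take $m=n$ and $\varepsilon=n^{-2}$. ALEG uses $\tilde O(n^{5/2})$ calls, the optimum for a fixed pairing is $\tilde\Theta(n^2)$, and coded batches use $n^{7/4+o(1)}$.

## 2 Related Work

**Table 1.** Number of calls for empirical GDRO, with $m\ge2$ and constant diameter, Lipschitz and smoothness parameters.

| Method | Pairing | Calls |
|---|---|---|
| Stochastic mirror descent (Nemirovski et al., 2009), bounded losses | fixed | $O(\ln m/\varepsilon^2)$ |
| Accelerated linearization (Nesterov, 2018; Lezane et al., 2026) | fixed | $O(mn/\sqrt\varepsilon)$ |
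| Karmarkar et al. (2026), linear losses on a ball | fixed | $\tilde O(n/\varepsilon^{2/3})$ |
| ALEG (Yu et al., 2024) | fixed or random | $O(n+\sqrt{n\ln m}/\varepsilon)$ |
| **Corollary 4.4** | fixed | $O(n+(n\ln m/\varepsilon)^{2/3})$ |
| **Theorem 4.5** | fixed | $\Omega(\min\{mn,(n/\varepsilon)^{2/3}\})$ |
| **Corollary 5.3**, $m\le n$ | free | $n^{1+o(1)}+n^{3/4+o(1)}/\sqrt\varepsilon$ |

### 2.1 Empirical GDRO and Finite-Sum Optimization

ALEG builds on mirror prox (Nemirovski, 2004) and its variance-reduced form (Alacaoglu and Malitsky, 2022). Gharehmohammadlou and Boob (2026) obtain the same order $\sqrt n/\varepsilon$ for problems with finite-sum constraints. Carmon and Hausler (2022) and Carmon et al. (2024) use ball acceleration and count queries to individual losses, which is a different cost measure. For one convex risk with nonconvex losses, the best known rate is $\tilde O(n+n^{3/4}/\sqrt\varepsilon)$ (Allen-Zhu, 2018).

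### 2.2 Matrix Games

For $n=1$ and linear losses, a call is a pair of matrix-vector products. Karmarkar et al. (2025, 2026) reduced the cost of this case to $\tilde O(\varepsilon^{-2/3})$, matching the deterministic lower bound of Kornowski and Shamir (2025). Wu and Fang (2026) prove lower bounds for randomized algorithms.

These are the closest precedents for Section 4. We take from Karmarkar et al. the idea of learning a model of the matrix and charging its errors to a locally weighted Frobenius norm. As in Braverman et al. (2020), our lower bound exploits the least singular value of a Gaussian matrix. Our contribution concerns sums of $n$ batches, where learning must be combined with sampling and each batch is probed in different directions.

### 2.3 Codes

Gradient coding (Tandon et al., 2017) uses linear combinations of gradients to tolerate slow workers. Our task instead needs a code over the real or complex numbers in which every message symbol has many disjoint recovery sets. This property appears in batch codes and private information retrieval codes (Ishai et al., 2004; Fazeli et al., 2015). Our construction adapts matching vector codes (Dvir et al., 2011) and the sphere argument of Behrend (1946), with each decoding vector split into digits.

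### 2.4 Complexity Comparisons

When $\varepsilon\le(n\ln m)^{-1/2}$, Corollary 4.4 improves on ALEG by the factor $(\varepsilon\sqrt{n\ln m})^{-1/3}$. For linear losses, it improves by about $n^{1/3}$ on running the method of Karmarkar et al. (2026) with full passes. For $m\le n$ and up to $n^{o(1)}$, Corollary 5.3 gains a further factor $(\varepsilon\sqrt n)^{-1/6}$.

As in the work on matrix games, all these bounds count calls in exact arithmetic. Our algorithms also store $m\times d$ matrices and solve regularized bilinear problems in them. We make no claim about running time.

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean, $\ln^+x=\max\{\ln x,0\}$, and $\lambda:=1+\ln m$. Scalar operations act on vectors entrywise. We write $z=(w;q)\in\mathcal Z:=\mathcal W\times\Delta_m$, and $e=(e_w;e_q)$ for the two blocks of any $e\in\mathbb R^{d+m}$.

Let $f_j(w):=(\ell(w;\xi_{ij}))_{i\in[m]}$ be the loss vector of batch $j$, and let $J_j(w)\in\mathbb R^{m\times d}$ be its Jacobian. Their averages over $j$ are $R(w)$ and $J(w)$. For a matrix $M\in\mathbb R^{m\times d}$, put

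$$M[r]:=(M^\top r_q;\,-Mr_w).$$

### 3.2 Definitions and Assumptions

**Definition 3.1.** A *call* takes $z\in\mathcal Z$ and $(j_1,\dots,j_m)\in[n]^m$ and returns (2). An algorithm uses a *fixed pairing* if all its calls have $j_1=\dots=j_m$. Under a *free pairing* the indices are unrestricted.

We use the Euclidean case of the assumptions of Yu et al. (2024).

**Assumption 3.2.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

**Assumption 3.3.** On $\mathcal W$, each gradient $\nabla\ell(\cdot;\xi_{ij})$ is $L$-Lipschitz and has norm at most $G$.

**Assumption 3.4.** Each $R_i$ is convex. The individual losses need not be.

Accuracy is measured by the duality gap

$$\epsilon(\bar z):=\max_{(v;p)\in\mathcal Z}\big[F(\bar w,p)-F(v,\bar q)\big],\tag{3}$$

which bounds the suboptimality of $\bar w$ for $\max_iR_i$.

*Remark 3.5.* Our upper bounds extend to unequal group sizes with $n=\max_i n_i$. Repeat the samples of a smaller group as evenly as possible, and reweight them by factors of at most $2$. Rescaling $q$ simulates the reweighting.

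### 3.3 Bregman Setups

Define the divergence $B(z,z'):=\frac12\|w-w'\|^2+\mathrm{KL}(q\|q')$ and the metric $\delta(z,z'):=(\|w-w'\|^2+\|\sqrt q-\sqrt{q'}\|^2)^{1/2}$. The standard inequalities for the Hellinger distance give

$$B(z,z')\ge\tfrac12\delta(z,z')^2,\qquad\|q-q'\|_1\le2\|\sqrt q-\sqrt{q'}\|.\tag{4}$$

For a positive vector $\pi\in\mathbb R^m$, define

$$\|e\|_\pi^2:=\|e_w\|^2+\sum_i\pi_ie_{q,i}^2,\qquad\|M\|_\pi^2:=\sum_i\pi_i\|M_{i,:}\|^2 .$$

If $q,q'\le\pi$, then $(\sqrt{q_i}+\sqrt{q'_i})^2\le4\pi_i$. Therefore

$$\|w-w'\|^2+\sum_i\frac{(q_i-q_i')^2}{\pi_i}\le4\delta(z,z')^2,\qquad\langle e,z-z'\rangle\le2\|e\|_\pi\,\delta(z,z').\tag{5}$$

In our algorithm, $\pi$ is the *envelope*, the entrywise maximum of all dual iterates so far. We discourage its growth with the convex, continuously differentiable penalty $H_\pi(q):=\sum_i\int_0^{q_i}\ln^+(x/\pi_i)\,dx$. For a list $\mathcal C$ of one or two centers with positive dual coordinates, let

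$$\mathrm{Prox}_\pi(g;\mathcal C):=\arg\min_{z\in\mathcal Z}\Big\{\langle g,z\rangle+H_\pi(q)+\sum_{z'\in\mathcal C}B(z,z')\Big\}.\tag{6}$$

The minimizer is unique and again has positive dual coordinates.

## 4 Algorithm for a Fixed Pairing

We keep the double loop of variance-reduced mirror prox and change it in three ways.

**Learned Control Variates.** Each batch keeps a model of its Jacobian. The residual observed in a call corrects the iterate and also improves the model, in the manner of quasi-Newton methods (Broyden, 1965; Jiang et al., 2023). A potential argument then bounds the sum of all squared residuals.

**A Self-Bounding Envelope.** That potential grows with $\|\pi\|_1=\sum_i\max_tq_{t,i}$, a quantity also central to multi-distribution learning (Zhang et al., 2024). The penalty in (6) puts a term $-\|\pi\|_1$ into the regret, and this term cancels the cost of learning.

**Contraction.** The losses are evaluated only near the running average, as in Doikov and Nesterov (2020) and Carmon et al. (2024). The average travels a bounded distance, so the Jacobians being learned drift little.

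### 4.1 Our Algorithm

Let $\Lambda:=GD+LD^2$. Multiply $w$ by $\sqrt\lambda/D$ and the losses by $\sqrt\lambda/\Lambda$. After this normalization, $D^2=\lambda$, $G\le1$ and $L\le LD\le1$.

The method runs in stages $S=1,2,4,\dots$. Each stage receives the output of the previous one, and the first receives any point of $\mathcal Z$. Given an epoch length $K$ and an exponent $\kappa\in\{3/2,2\}$, stage $S$ uses

$$\theta=\frac1S,\qquad\rho=\sqrt{\frac\lambda S},\qquad\gamma=\frac{S^{\kappa-1}}{100\sqrt{K\lambda}}.\tag{7}$$

At the start of an epoch, the current average $\bar z=(\bar w;\bar q)$ determines

$$\Phi(w):=(1-\theta)\bar w+\theta w,\qquad\tilde R(w):=R(\bar w)+\frac{R(\Phi(w))-R(\bar w)}\theta,\qquad V(z):=\big(J(\Phi(w))^\top q;\,-\tilde R(w)\big).\tag{8}$$

Evaluating $V$ at the snapshot $z^s$ takes $2n$ calls.

An *estimator* supplies a matrix $M$ before each inner step. For $\eta\in[0,\gamma]$, let $z(\eta)$ be the solution of

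$$z=\mathrm{Prox}_\pi\big(\eta\,(V(z^s)+M[z-z^s]);\,z_k\big).\tag{9}$$

Let $\eta_k$ be the least $\eta\in[0,\gamma]$ with $\delta(z(\eta),z^s)=\rho$, or $\gamma$ if there is none. Set $z_{k+1/2}:=z(\eta_k)$ and $r_k:=z_{k+1/2}-z^s$. This search, in the spirit of Monteiro and Svaiter (2012), makes no calls. The estimator then supplies a random residual $e_k$.

> **Algorithm 1** One stage of mirror prox with an envelope
>
> **Input:** a point $\bar z\in\mathcal Z$ and the stage parameter $S$. Whenever a point $z_{k+1/2}$, $z_{k+1}$ or $z^{s+1}$ is produced, replace $\pi$ by $\max\{\pi,q\}$, where $q$ is its dual block.
>
> 1. Choose $w^0\in\mathcal W$. Set $z^0=(w^0;\mathbf 1/m)$, $\pi=\mathbf 1/m$ and $A=A_0:=(S-1)K\gamma$.
> 2. **For** $s=0,1,\dots$, as long as $A<A_0+7SK\gamma$:
>    1. Form (8), compute $V(z^s)$, and set $z_0=z^s$.
>    2. **For** $k=0,\dots,K-1$:
>       - Compute $\eta_k$ and $z_{k+1/2}$ from (9).
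>       - Draw $e_k$ and put $X_k=\eta_ke_{k,q}$.
>       - Set $z_{k+1}=\mathrm{Prox}_\pi\big(\eta_ke_k-(0;X_k^2);\,z_{k+1/2}\big)$, then update the estimator.
>       - If $\max\{\delta(z_{k+1/2},z^s),\delta(z_{k+1},z^s)\}\ge\rho$, call the epoch *cut* and leave this loop.
>    3. Let $z_{\rm end}$ be the last $z_{k+1}$. Set $z^{s+1}=\mathrm{Prox}_\pi(0;\,z^s,z_{\rm end})$.
>    4. With $a=\sum_k\eta_k$, set $\bar z\leftarrow(A\bar z+\sum_k\eta_kz_{k+1/2})/(A+a)$ and $A\leftarrow A+a$.
> 3. **Return** $\bar z$.

The term $X_k^2$ is a second-order correction of the kind used by Cesa-Bianchi et al. (2007). It controls the noise in groups to which $\pi$ gives little weight.

**The learned estimator.** Set $M_1=\dots=M_n=0$ at the start of each stage, and always supply $M=\frac1n\sum_jM_j$. Write $z_{k+1/2}=(w;q)$, draw $j\in[n]$ uniformly, and return

$$e_k=\Big(J_j(\Phi(w))^\top q-J_j(\Phi(w^s))^\top q^s\ ;\ -\frac{f_j(\Phi(w))-f_j(\Phi(w^s))}\theta\Big)-M_j[r_k].\tag{10}$$

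The answers at the snapshot are stored, so this costs one call. After $z_{k+1}$ has been added to the envelope, update

$$M_j\leftarrow M_j+\mu_k\big(\mathrm{diag}(\pi)^{-1}r_{k,q}\,e_{k,w}^\top-e_{k,q}\,r_{k,w}^\top\big),\qquad\mu_k:=\frac{\eta_k}{4\gamma\rho^2},\tag{11}$$

and project each row of $M_j$ onto the unit ball.

### 4.2 Theoretical Guarantee

We isolate what the analysis needs from the estimator, so that Section 5 can reuse it. Number the inner steps of a stage by $t$. Let $\pi_t$ be the envelope at the end of step $t$, and let $\mathbb E_t$ condition on everything before $e_t$ is drawn.

**Definition 4.1.** An estimator is *admissible* if the following hold in every stage.

1. $\mathbb E_te_t=V(z_{t+1/2})-V(z^s)-M[r_t]$.
2. $\gamma\|e_{t,q}\|_\infty\le1/2$.
3. At the end of every epoch, $\sum_t\eta_t^2\|e_t\|_{\pi_t}^2\le\|\pi\|_1/16$, where the sum covers all steps of the stage so far.

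The next three results are proved in Appendix A.

**Theorem 4.2.** *Suppose that Assumptions 3.2–3.4 hold with $D^2=\lambda$, and that the estimator is admissible. Then stages $1,2,4,\dots,S$ use at most $240S$ epochs in expectation, and the final output satisfies*

$$\mathbb E\,\epsilon(\bar z)\le\frac{200\,\lambda^{3/2}}{S^\kappa\sqrt K}.$$

**Lemma 4.3.** *The learned estimator is admissible for $K=n$ and $\kappa=3/2$.*

**Corollary 4.4.** *Under Assumptions 3.2–3.4, an algorithm with a fixed pairing attains $\mathbb E\,\epsilon(\bar z)\le\varepsilon$ with an expected number of calls*

$$O\Bigg(n+\Big(\frac{n\,(GD+LD^2)(1+\ln m)}\varepsilon\Big)^{2/3}\Bigg).$$

Appendix B proves that neither exponent can be lowered.

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$\tau:=\min\Big\{m,\Big(\frac{GD}{\varepsilon\sqrt n}\Big)^{2/3}\Big\}\ge C\ln(2n).$$

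*Consider a randomized algorithm with a fixed pairing that attains $\mathbb E\max_iR_i(\bar w)-\min_w\max_iR_i(w)\le\varepsilon$ for all affine $G$-Lipschitz losses on Euclidean balls of diameter $D$. On some such instance, its expected number of calls is at least*

$$c\,n\tau=c\min\big\{mn,\ (nGD/\varepsilon)^{2/3}\big\}.$$

*Remark 4.6.* Suppose that $LD=O(G)$ and $C\ln(2n)\le(GD/(\varepsilon\sqrt n))^{2/3}\le m$. Then the two bounds differ by a factor $O(\ln^{2/3}m)$.

## 5 Algorithm for a Free Pairing

A small example shows why recomposing batches can help. Take two groups with sample gradients $a_1,a_2$ and $b_1,b_2$. The three combinations

$$a_1-b_2,\qquad b_1-a_2,\qquad a_2+b_2$$

each use one sample per group, and together they determine both $a_1+a_2$ and $b_1+b_2$. A fixed pairing needs four combinations. For many groups, the saving becomes almost a factor $\min\{m,n\}$. Throughout this section, $N:=m+n$, and $o(1)$ refers to $N\to\infty$. The proofs are in Appendix C.

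**Step 1: Recovering the Jacobian.**

**Theorem 5.1.** *For every $w\in\mathcal W$, the gradients $\nabla R_1(w),\dots,\nabla R_m(w)$ can be computed exactly from $N^{1+o(1)}$ calls at $w$ with a free pairing. The indices, the weights and the linear decoding map depend only on $m$ and $n$.*

**Step 2: Sampling the Remainder.** We now normalize with $\Lambda:=LD^2$, assuming $L>0$ without loss of generality. This gives $D^2=\lambda$ and $L\le LD=1$, with no condition on $G$.

The *coded estimator* applies Theorem 5.1 once per epoch, at $x:=\Phi(w^s)$, and supplies $M=J(x)$. Only a second-order remainder is left to estimate. Given $z_{k+1/2}=(w;q)$, draw $j\in[n]$ uniformly. Independently, draw $h\in\{1,\frac12,\frac14,\dots\}$, each value having probability $h/2$. With $y:=\theta r_{k,w}$, return

$$e_k=\Big(\big(J_j(x+y)-J_j(x)\big)^\top q\ ;\ -\frac2{\theta h^2}\big[f_j(x+hy)-2f_j(x+\tfrac h2y)+f_j(x)\big]\Big).\tag{12}$$

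This takes four calls. The random scale removes the bias of a finite difference, by the randomized telescoping of Rhee and Glynn (2015).

**Lemma 5.2.** *The coded estimator is admissible for $K=N$ and $\kappa=2$.*

**Corollary 5.3.** *Under Assumptions 3.2–3.4, an algorithm with a free pairing attains $\mathbb E\,\epsilon(\bar z)\le\varepsilon$ with an expected number of calls at most*

$$N^{1+o(1)}+N^{3/4+o(1)}\sqrt{LD^2/\varepsilon}.$$

Substituting into Corollary 4.4, Theorem 4.5 and Corollary 5.3 answers our question.

**Corollary 5.4.** *Let $G=L=D=1$, $m=n$ and $\varepsilon=n^{-\alpha}$, where $\frac12<\alpha\le2$ is fixed. With a fixed pairing, the optimal number of calls is $\tilde\Theta(n^{2(1+\alpha)/3})$. With a free pairing, it is smaller by a factor of at least $n^{(2\alpha-1)/12-o(1)}$.*

For affine losses the separation is larger. One Jacobian and one pass determine all the risks, so $n^{1+o(1)}$ calls suffice. At $\alpha=2$, a fixed pairing needs $\Omega(n^2)$.

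## 6 Conclusion

The pairing of samples across groups changes the complexity of empirical GDRO by a polynomial factor. With fixed batches the optimal rate is $(n/\varepsilon)^{2/3}$, up to a logarithmic factor. With coded batches, as many as $n$ groups can be handled at essentially the best known cost of a single group.

The code is an asymptotic construction whose $o(1)$ term decays slowly. We have not proved that Corollary 5.3 is optimal, and Theorem 4.5 does not cover indices drawn independently for each group. Whether such random pairings already beat fixed ones remains open, as does the extension to non-Euclidean domains.

## A Analysis for a Fixed Pairing

We fix a stage and condition on its input $\bar z_{\rm in}$. Until Section A.3, we also stop the stage after a fixed finite number of epochs, so that all sums have bounded length. Let $P\ge1$ be the final value of $\|\pi\|_1$, and let $N_{\rm cut}$ be the number of cut epochs. For $u=(v;p)\in\mathcal Z$, define

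$$\mathrm{Reg}(u):=\sum_t\eta_t\langle V(z_{t+1/2}),\,z_{t+1/2}-u\rangle,$$

where each term uses the operator $V$ of its own epoch.

### A.1 Preparations

We first check that the half step is well defined. Write $V(z^s)=(V_w;V_q)$. Equation (9) characterizes the saddle points of

$$\eta\big[\langle V_w,w\rangle-\langle V_q,q\rangle+(q-q^s)^\top M(w-w^s)\big]+\tfrac12\|w-w_k\|^2-\mathrm{KL}(q\|q_k)-H_\pi(q).$$

This function is continuous in $(\eta,w,q)$, strictly convex in $w$ and strictly concave in $q$. Hence $z(\eta)$ exists and is unique, and by compactness it is continuous in $\eta$. Since $q_k\le\pi$, we have $z(0)=z_k$. Since $\delta(z_k,z^s)<\rho$, it follows that

$$\eta_k>0,\qquad\delta(z_{k+1/2},z^s)\le\rho.\tag{13}$$

Every epoch adds at most $K\gamma$ to $A$, and an uncut epoch adds exactly $K\gamma$. So there are at most $7S$ uncut epochs, and

$$\sum_t\eta_t\le8SK\gamma.\tag{14}$$

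**Lemma A.1.** *Define $E(p,\pi):=\|\pi\|_1+\sum_ip_i\ln(1/\pi_i)$. Let $z^+=\mathrm{Prox}_\pi(g;\mathcal C)$ and $\pi^+=\max\{\pi,q^+\}$. For every $u=(v;p)\in\mathcal Z$,*

$$\langle g,z^+-u\rangle\le\sum_{z'\in\mathcal C}\big[B(u,z')-B(u,z^+)-B(z^+,z')\big]+E(p,\pi)-E(p,\pi^+).$$

*Proof.* We have $\nabla H_\pi(q^+)=\ln(\pi^+/\pi)$. First-order optimality and the three-point identity give the claim with $\langle\ln(\pi^+/\pi),p-q^+\rangle$ in place of the last two terms. Wherever $\pi_i^+>\pi_i$, we have $q_i^+=\pi_i^+$. Therefore

$$\langle\ln(\pi^+/\pi),q^+\rangle=\sum_i\pi_i^+\ln(\pi_i^+/\pi_i)\ge\|\pi^+\|_1-\|\pi\|_1 .\qquad\blacksquare$$

**Lemma A.2.** *The final values of $A$ and $\bar z$ satisfy $A\,\epsilon(\bar z)\le A_0\,\epsilon(\bar z_{\rm in})+\max_u\mathrm{Reg}(u)$.*

*Proof.* Consider an epoch that changes $(A,\bar z)$ to $(A+a,\bar z^+)$. Each $\tilde R_i$ is convex, $\tilde R$ has Jacobian $J\circ\Phi$, and convexity of the risks gives $\tilde R\le R$. Thus

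$$\langle V(z),z-u\rangle\ge\langle p,\tilde R(w)\rangle-\langle q,\tilde R(v)\rangle\ge\langle p,\tilde R(w)\rangle-\langle q,R(v)\rangle .$$

Let $\hat w=\sum_k\eta_kw_{k+1/2}/a$, so that $\bar w^+=\bar w+\frac a{A+a}(\hat w-\bar w)$. From $a\le K\gamma$ and $A\ge(S-1)K\gamma$ we get $a/(A+a)\le\theta$. Jensen's inequality and the monotonicity of difference quotients of convex functions now give

$$\sum_k\eta_k\tilde R(w_{k+1/2})\ge a\tilde R(\hat w)\ge(A+a)R(\bar w^+)-AR(\bar w).$$

Also, $\sum_k\eta_kq_{k+1/2}=(A+a)\bar q^+-A\bar q$. The contribution of the epoch to $\mathrm{Reg}(u)$ is therefore at least

$$(A+a)\big[F(\bar w^+,p)-F(v,\bar q^+)\big]-A\big[F(\bar w,p)-F(v,\bar q)\big].$$

Sum over the epochs and maximize over $u$. ∎

### A.2 Variance-Reduced Routine

**Lemma A.3.** *For an admissible estimator, $\mathbb E\big[\max_u\mathrm{Reg}(u)+\rho^2N_{\rm cut}/8\big]\le6\lambda$.*

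*Proof.* **One step.** Put $g_k:=V(z^s)+M[r_k]+e_k$, $\tilde e_k:=\eta_ke_k-(0;X_k^2)$ and $\delta_k:=\delta(z_{k+1},z_{k+1/2})$. Let $\Psi_k:=B(u,z_k)+E(p,\pi)$, using the envelope just after $z_k$ is produced, and define $\Psi_{k+1/2}$ in the same way. Lemma A.1 and (4) give

$$\eta_k\langle g_k-e_k,\,z_{k+1/2}-u\rangle\le\Psi_k-\Psi_{k+1/2},\qquad\langle\tilde e_k,\,z_{k+1}-u\rangle\le\Psi_{k+1/2}-\Psi_{k+1}-\tfrac12\delta_k^2 .$$

Let $b_k:=\eta_k\|e_k\|_{\pi_k}$. Since $\|X_k\|_\infty\le\frac12$, we have $\|\tilde e_k\|_{\pi_k}\le\frac32b_k$. The envelope $\pi_k$ dominates both $q_{k+1/2}$ and $q_{k+1}$. By (5),

$$\langle\tilde e_k,\,z_{k+1/2}-z_{k+1}\rangle\le3b_k\delta_k\le9b_k^2+\tfrac14\delta_k^2,\qquad\langle X_k^2,q_{k+1/2}\rangle\le b_k^2 .$$

Adding these four inequalities yields

$$\eta_k\langle g_k,\,z_{k+1/2}-u\rangle\le\Psi_k-\Psi_{k+1}-\tfrac14\delta_k^2+10b_k^2-\langle p,X_k^2\rangle.\tag{15}$$

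**One epoch.** Let $\pi^s$ and $\pi_{\rm end}$ be the envelopes just after $z^s$ and $z_{\rm end}$ are produced. Apply Lemma A.1 to $z^{s+1}$, then use (4) and the triangle inequality:

$$0\le B(u,z^s)+B(u,z_{\rm end})-2B(u,z^{s+1})-\tfrac14\delta(z^s,z_{\rm end})^2+E(p,\pi_{\rm end})-E(p,\pi^{s+1}).$$

Add this to the sum of (15) over the epoch. The $B$ and $E$ terms combine into the decrease of $2B(u,z^s)+E(p,\pi^s)$ from $s$ to $s+1$. If the epoch is cut at step $k$, then $\delta_k+\delta(z^s,z_{\rm end})\ge\rho$, and so

$$\tfrac14\delta_k^2+\tfrac14\delta(z^s,z_{\rm end})^2\ge\rho^2/8 .$$

**The whole stage.** Initially, $2B(u,z^0)+E(p,\pi^0)\le D^2+2\ln m+\lambda\le4\lambda$. At the end, $E(p,\pi)\ge P$, because $\pi\le\mathbf 1$. With $\mathcal V:=\sum_tb_t^2$, we obtain

$$\sum_t\eta_t\langle g_t,\,z_{t+1/2}-u\rangle+\frac{\rho^2}8N_{\rm cut}\le4\lambda-P+10\mathcal V-\sum_t\langle p,X_t^2\rangle .$$

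The vectors $\zeta_t:=\eta_t(e_t-\mathbb E_te_t)$ are martingale differences, since $\eta_t$ and $z_{t+1/2}$ are chosen before $e_t$. By admissibility, $\eta_tV(z_{t+1/2})=\eta_tg_t-\zeta_t$. Hence

$$\begin{aligned}\mathrm{Reg}(u)+\frac{\rho^2}8N_{\rm cut}\le{}&4\lambda-P+10\mathcal V+\sum_t\langle\zeta_t,\,(w^0;0)-z_{t+1/2}\rangle\\&+\Big\langle\sum_t\zeta_{t,w},\,v-w^0\Big\rangle+\Big\langle p,\sum_t(\zeta_{t,q}-X_t^2)\Big\rangle .\end{aligned}$$

We bound the last three terms uniformly in $u$.

- The first does not depend on $u$ and has mean zero.
- The second is at most $\frac12D^2+\frac12\|\sum_t\zeta_{t,w}\|^2$, whose mean is at most $\frac12\lambda+\frac12\mathbb E\mathcal V$.
- The third is at most $\max_iU_i$, where $U_i:=\sum_t(X_{t,i}-\mathbb E_tX_{t,i}-X_{t,i}^2)$. For $|x|\le\frac12$ we have $\exp(x-x^2)\le1+x$, so $\mathbb E_t\exp(X_{t,i}-X_{t,i}^2)\le\exp(\mathbb E_tX_{t,i})$. Thus $\mathbb E\exp(U_i)\le1$, and $\mathbb E\max_iU_i\le\ln m$.

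The expectation in the lemma is therefore at most $5.5\lambda+\mathbb E[10.5\,\mathcal V-P]$. Admissibility gives $\mathcal V\le P/16$, which completes the proof. ∎

*Proof of Lemma 4.3.* Averaging (10) over $j$ gives condition 1. The losses are $1$-Lipschitz and the rows of $M_j$ have norm at most $1$, so $\|e_{k,q}\|_\infty\le2\rho$ by (13). Since $\gamma\rho=1/(100\sqrt n)$, condition 2 follows.

For condition 3, let $y:=(1-\theta)\bar w+\theta w^0$, which is constant within an epoch. Define the potential

$$\Upsilon:=\sum_{j=1}^n\|J_j(y)-M_j\|_\pi^2 .$$

**Effect of a model update.** We drop the step index. The linear map $\mathcal L:U\mapsto U[r]$ sends matrices to vectors, and we equip both spaces with $\|\cdot\|_\pi$. By Cauchy–Schwarz, (5) and (13),

$$\|\mathcal L\|^2\le\|r_w\|^2+\sum_ir_{q,i}^2/\pi_i\le4\rho^2 .$$

Its adjoint is $\mathcal L^*e=\mathrm{diag}(\pi)^{-1}r_qe_w^\top-e_qr_w^\top$. So (11) replaces $U:=J_j(y)-M_j$ by $U-\mu\mathcal L^*e$, and $\mu\|\mathcal L\|^2\le1$.

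By (10), we have $e=\mathcal LU+\nu$, where

$$\begin{aligned}\nu_w&=\big(J_j(\Phi(w))-J_j(\Phi(w^s))\big)^\top q+\big(J_j(\Phi(w^s))-J_j(y)\big)^\top r_q,\\\nu_q&=-\int_0^1\big(J_j(\Phi(w^s+xr_w))-J_j(y)\big)r_w\,dx .\end{aligned}$$

Every point of $\Phi(\mathcal W)$ lies within $\theta D$ of $y$, and $L\le LD\le1$. Using (4) and (13),

$$\|\nu_w\|\le\theta(\|r_w\|+\|r_q\|_1)\le\sqrt5\,\theta\rho,\qquad\|\nu_q\|_\infty\le\theta\rho .$$

Thus $\|\nu\|_\pi^2\le6\theta^2\rho^2P$, and

$$\begin{aligned}\|U-\mu\mathcal L^*e\|_\pi^2&\le\|U\|_\pi^2-2\mu\langle e-\nu,e\rangle_\pi+\mu\|e\|_\pi^2\\&\le\|U\|_\pi^2-\frac\mu2\|e\|_\pi^2+12\mu\theta^2\rho^2P.\end{aligned}\tag{16}$$

The row projections do not increase $\Upsilon$, because the rows of $J_j(y)$ lie in the unit ball.

**Other changes of the potential.** Initially $\Upsilon\le n$. Each row of $J_j(y)-M_j$ has norm at most $2$, so the growth of the envelope adds at most $4n(P-1)$ in total.

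Moving $y$ by a distance $x$ adds at most $4nPLx$. If $S=1$, then $y$ never moves. Otherwise, an epoch of weight $a$ moves $y$ by at most $(1-\theta)Da/A_0=Da/(SK\gamma)$. By (14), $y$ travels at most $8D$, which adds at most $32nP$. The initial value and all these increases sum to at most $36nP$.

**Summation.** By (14), $\sum_t\mu_t\le2Sn/\rho^2$. The last terms of (16) therefore sum to at most $24nP$. As $\Upsilon\ge0$, we get $\sum_t\mu_t\|e_t\|_{\pi_t}^2\le120nP$. Finally, $\eta_t^2\le\gamma\eta_t=4\gamma^2\rho^2\mu_t$, so

$$\sum_t\eta_t^2\|e_t\|_{\pi_t}^2\le480\gamma^2\rho^2nP=0.048P\le P/16 .\qquad\blacksquare$$

### A.3 Convergence and Complexity

*Proof of Theorem 4.2.* Lemmas A.2 and A.3 give

$$\mathbb E\big[A\,\epsilon(\bar z)+\rho^2N_{\rm cut}/8\big]\le A_0\,\epsilon(\bar z_{\rm in})+6\lambda\tag{17}$$

for every truncation of the stage. Both terms on the left are nonnegative. By monotone convergence, $N_{\rm cut}$ is almost surely finite in the untruncated stage, so that stage terminates. Fatou's lemma extends (17) to it.

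Let $W_S:=SK\gamma=S^\kappa\sqrt K/(100\sqrt\lambda)$. We show by induction that stage $S$ ends with $\mathbb E\,\epsilon(\bar z)\le2\lambda/W_S$, which is the stated bound. The right side of (17) has expectation at most $14\lambda$. For $S=1$ this holds because $A_0=0$. For $S>1$ it follows from the induction hypothesis and $A_0\le W_S\le4W_{S/2}$. At termination $A\ge7W_S$, which completes the induction.

The same inequality gives $\mathbb EN_{\rm cut}\le112\lambda/\rho^2=112S$. Stage $S$ thus has at most $119S$ epochs in expectation. Summing over the stages gives at most $240S$. ∎

*Proof of Corollary 4.4.* An epoch makes at most $3n$ calls. In the original units, Theorem 4.2 and Lemma 4.3 give $\mathbb E\,\epsilon(\bar z)\le200\lambda\Lambda/(S^{3/2}\sqrt n)$. It suffices to stop at a power of two $S=O\big(1+(\lambda\Lambda/(\varepsilon\sqrt n))^{2/3}\big)$. ∎

## B Lower Bound for a Fixed Pairing

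We encode a linear system whose matrix is a sum of $n$ Gaussian matrices, one per batch. A *standard* complex matrix has independent circularly symmetric Gaussian entries of variance $1$. We write $b$ for the first coordinate vector of $\mathbb C^T$.

We use one consequence of Jensen's formula. Let $X,X'\in\mathbb C^{T\times T}$, and suppose that the polynomial $\det(X+\zeta X')$ is not identically zero. Let $\zeta_k$ be its roots, and let $\omega$ be uniform on the unit circle. Then

$$\mathbb E_\omega\ln|\det(X+e^s\omega X')|=\text{const}+\sum_k\max\{s,\ln|\zeta_k|\}.\tag{18}$$

As a function of $s\in\mathbb R$, this is convex, $T$-Lipschitz, and at least $\ln|\det X|$.

**Lemma B.1.** *Let $Y\in\mathbb C^{T\times T}$ be standard, with $T\ge2$. Suppose that, conditionally on a $\sigma$-field $\mathcal F$, we have $Y=\hat Y+\Xi$. Here $\hat Y$ is $\mathcal F$-measurable, and $\Xi$ is a centered circularly symmetric Gaussian with covariance $\Sigma\preceq I$. Let $x$ and $Yx$ be $\mathcal F$-measurable, with $\|x\|\le4$. If the event*

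$$\mathcal E:=\big\{\|Yx-b\|\le1/(6\sqrt T)\big\}$$

*has probability at least $\frac12$, then $\mathbb E\|\hat Y\|_F^2>e^{-8}T^2$.*

*Proof.* Suppose that $\mathbb E\|\hat Y\|_F^2\le e^{-8}T^2$, and define

$$\phi(s):=\mathbb E\big[\mathbf 1_{\mathcal E}\ln|\det(\hat Y+e^s\Xi)|\big].$$

The event $\mathcal E$ is $\mathcal F$-measurable, and $\omega\Xi$ has the same conditional law as $\Xi$. Since $\phi(0)$ is finite, (18) shows that $\phi$ is finite and convex. We derive incompatible bounds on its slope at $0$.

**Lower bound on the slope.** By Gram–Schmidt, $|\det Y|^2=\prod_{k=1}^T\Gamma_k$, where $\Gamma_k$ is distributed as a sum of $k$ independent unit exponentials. The function $y\mapsto\ln^+(1/y)$ is convex, so $\mathbb E\ln^+(k/\Gamma_k)\le\mathbb E\ln^+(1/\Gamma_1)\le1$. Since also $\sum_k\ln(T/k)\le T$, we get

$$\phi(0)\ge\mathbb P(\mathcal E)\frac T2\ln T-\frac12\sum_k\mathbb E\ln^+\frac T{\Gamma_k}\ge\mathbb P(\mathcal E)\frac T2\ln T-T .$$

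Next, $\mathbb E\|\hat Y+e^{-4}\Xi\|_F^2\le2e^{-8}T^2$. Every matrix $X$ satisfies $\ln|\det X|\le\frac T2\ln(\|X\|_F^2/T)$. Jensen's inequality, conditionally on $\mathcal E$, gives

$$\phi(-4)\le\mathbb P(\mathcal E)\frac T2\ln(4e^{-8}T).$$

Hence $\phi(0)-\phi(-4)\ge\frac T4(8-\ln4)-T\ge T/2$. By convexity,

$$\phi(s)-\phi(0)\ge sT/8\qquad\text{for all }s>0.\tag{19}$$

**Upper bound on the slope.** Let $t^2=e^{2s}-1$. Given $\mathcal F$, take centered circularly symmetric Gaussians $\Xi'$ and $\Xi''$ with covariances $\Sigma$ and $I-\Sigma$, independent of each other and of $\Xi$. Then $\hat Y+e^s\Xi$ has the conditional law of $Y+t\Xi'$. By (18), adding $t\Xi''$ cannot decrease the expected log-determinant. The sum $Z:=\Xi'+\Xi''$ is standard and independent of $(\mathcal F,Y)$. Therefore

$$\phi(s)-\phi(0)\le\mathbb E[\mathbf 1_{\mathcal E}\,h(Y)],\qquad h(Y):=\mathbb E_Z\ln|\det(Y+tZ)|-\ln|\det Y| .$$

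The function $h$ has three properties.

- By unitary invariance of $Z$, it depends only on the singular values of $Y$.
- Since $Y+tZ$ has the law of $e^sY$, we have $\mathbb Eh(Y)=sT$.
- Averaging over the phase of $Z$ gives $h(Y)=\mathbb E_Z\sum_k\ln^+|t\beta_k|$, where the $\beta_k$ are the eigenvalues of $Y^{-1}Z$. If $\sigma$ is the least singular value of $Y$, it follows that $0\le h(Y)\le T(t/\sigma)^4\,\mathbb E\|Z\|_F^4$.

Let $y$ be a unit left singular vector of $Y$ for $\sigma$, and put $\sigma_0:=1/(24\sqrt T)$. On $\mathcal E\cap\{\sigma\le\sigma_0\}$,

$$|y^*b|\le|y^*Yx|+\|Yx-b\|\le4\sigma_0+\frac1{6\sqrt T}=\frac1{3\sqrt T}.$$

Up to its phase, $y$ is uniform on the unit sphere and independent of the singular values. The last inequality therefore has probability $1-(1-\frac1{9T})^{T-1}\le\frac19$, independently of $h(Y)$. Splitting according to whether $\sigma\le\sigma_0$ gives

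$$\phi(s)-\phi(0)\le sT/9+T(t/\sigma_0)^4\,\mathbb E\|Z\|_F^4 .$$

As $s\downarrow0$ we have $t^4=O(s^2)$, which contradicts (19). ∎

*Proof of Theorem 4.5.* **The instance.** Set

$$T:=\Big\lfloor\min\Big\{\frac m4,\Big(\frac{GD}{1600\,\varepsilon\sqrt n}\Big)^{2/3}\Big\}\Big\rfloor .$$

If $C$ is large enough, then $T=\Theta(\tau)$, $T\ge2e^8$ and $nTe^{-T}\le0.01$. Rescale so that $D=8$ and $G=2\sqrt T$. Then $\varepsilon\le1/(100T\sqrt n)$.

Let $\mathcal W$ be the ball of radius $4$ in $\mathbb C^T\cong\mathbb R^{2T}$. Draw independent standard matrices $Z_1,\dots,Z_n$, so that $Y:=n^{-1/2}\sum_jZ_j$ is also standard. Index $4T$ of the groups by pairs $(k,\upsilon)\in[T]\times\{\pm1,\pm\mathrm i\}$. The $j$-th loss of group $(k,\upsilon)$ is

$$w\mapsto\mathrm{Re}\big[\upsilon\,(Z_jw-n^{-1/2}b)_k\big].$$

Any remaining groups have zero losses. Then

$$\max_iR_i(w)\ge\frac{\|Yw-b\|}{\sqrt{2nT}},\tag{20}$$

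and all risks vanish when $Yw=b$.

By the Chernoff bound, a given row of a given $Z_j$ has squared norm above $4T$ with probability at most $2^Te^{-2T}\le e^{-T}$. So all losses are $G$-Lipschitz with probability at least $0.99$.

The number $\|Y^{-1}b\|^{-1}$ is the distance from the first row of $Y$ to the span of the other rows. Its square is a unit exponential, so $Y^{-1}b\in\mathcal W$ with probability at least $15/16$. With probability at least $0.9$, the instance therefore belongs to the class in the theorem and has optimal value $0$.

**The algorithm solves the system.** Suppose that the algorithm makes at most $Q$ calls in expectation on every instance of the class. Stop it, with output $0$, if it attempts more than $10Q$ calls. Apply Markov's inequality to the number of calls and to the error. By (20), with probability at least $0.9\cdot0.8>\frac12$, the output satisfies

$$\|Y\bar w-b\|\le10\varepsilon\sqrt{2nT}\le\frac1{6\sqrt T}.$$

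**What the calls reveal.** The answer to a call $(w,q)$ on batch $j$ is determined by $Z_jw$ and $Z_j^\top\tilde q$, where $\tilde q_k=\sum_\upsilon\upsilon\,q_{(k,\upsilon)}$. These are $2T$ complex-linear measurements of the single matrix $Z_j$. This is where the fixed pairing is used.

After the algorithm stops, also reveal $Z_j\bar w$ for every $j$. Let $\mathcal F$ be generated by the random seed and all these measurements. Then $\bar w$ and $Y\bar w$ are $\mathcal F$-measurable.

Let $\Pi_j$ be the orthogonal projection of $\mathbb C^{T\times T}$ onto the span of the measurements applied to $Z_j$. Each measurement is chosen from earlier outcomes, and orthogonal components of a standard Gaussian are independent. By induction on the measurements, the matrices $(I-\Pi_j)Z_j$ are, given $\mathcal F$, independent centered circularly symmetric Gaussians with covariances $I-\Pi_j$. Lemma B.1 thus applies with $\Sigma=I-\frac1n\sum_j\Pi_j$. It gives

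$$e^{-8}T^2<\mathbb E\|\hat Y\|_F^2=T^2-\mathbb E\operatorname{tr}\Sigma=\frac1n\,\mathbb E\sum_j\operatorname{rank}\Pi_j\le\frac{20QT+nT}n .$$

Since $T\ge2e^8$, we conclude that $Q\ge nT/(40e^8)=\Omega(n\tau)$. ∎

## C Analysis for a Free Pairing

### C.1 Step 1: Recovering the Jacobian

*Proof of Theorem 5.1.* **Points on a sphere.** For an integer $k\ge2$, put $b=k^2$. Choose the least $k$ with $b^{k^3-2k-1}\ge N$. The box $\{0,\dots,b^k-1\}^b$ has $b^{k^3}$ points, and their squared norms take at most $b^{2k+1}$ values. So it contains distinct points $\alpha_1,\dots,\alpha_m$ of equal norm. Expand them in base $b$:

$$\alpha_i=\sum_{l=0}^{k-1}b^l\alpha_{i,l},\qquad\alpha_{i,l}\in\{0,\dots,b-1\}^b .$$

**Characters and subgroups.** Let $\Gamma:=(\mathbb Z/b^{k+2}\mathbb Z)^b$, and let $\omega$ be a primitive complex root of unity of order $b^{k+2}$. To group $i$ we attach the character $\chi_i(x):=\omega^{\langle\alpha_i,x\rangle}$, and the subgroup $\Gamma_i\le\Gamma$ generated by $\alpha_{i,0},\dots,\alpha_{i,k-1}$.

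We claim that $\chi_i\overline{\chi_{i'}}$ is nontrivial on $\Gamma_i$ whenever $i'\ne i$. Suppose that it is trivial. Then $\langle\alpha_{i'},\alpha_{i,l}\rangle$ and $\langle\alpha_i,\alpha_{i,l}\rangle$ are congruent modulo $b^{k+2}$ for every $l$. Both lie in $[0,b^{k+2})$, so they are equal. Summing with weights $b^l$ gives $\langle\alpha_{i'},\alpha_i\rangle=\|\alpha_i\|^2$. As the two norms are equal, $\alpha_{i'}=\alpha_i$. This proves the claim.

Consequently, for every coset $\mathcal K$ of $\Gamma_i$,

$$\frac1{|\Gamma_i|}\sum_{x\in\mathcal K}\chi_i(x)\overline{\chi_{i'}(x)}=\mathbf 1\{i=i'\}.\tag{21}$$

Since $|\Gamma_i|\le b^{k(k+2)}$, the number of cosets is at least $b^{k^3+k^2-2k}\ge n$. Choose distinct cosets $\mathcal K_{i1},\dots,\mathcal K_{in}$, one for each sample of group $i$.

**Encoding.** For every $x\in\Gamma$, compute

$$g(x):=\sum_{i=1}^m\sum_{j=1}^n\mathbf 1\{x\in\mathcal K_{ij}\}\,\frac{\chi_i(x)}{n|\Gamma_i|}\,\nabla\ell(w;\xi_{ij}).$$

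Distinct cosets are disjoint, so $g(x)$ involves at most one sample from each group. Its weight vector in $\mathbb C^m$ splits into the positive and negative parts of its real and imaginary parts. Each part is a multiple of a point of $\Delta_m$. Four calls therefore give $g(x)$.

**Decoding.** By (21), for every $i'\in[m]$,

$$\sum_{x\in\Gamma}\overline{\chi_{i'}(x)}\,g(x)=\sum_{i=1}^m\frac1n\sum_{j=1}^n\mathbf 1\{i=i'\}\,\nabla\ell(w;\xi_{ij})=\nabla R_{i'}(w).$$

**Cost.** We make at most $4|\Gamma|$ calls, and $\ln|\Gamma|=2(k^3+2k^2)\ln k$. For $k\ge3$, the minimality of $k$ gives $\ln N\ge2(k^3-O(k^2))\ln(k-1)$. Hence $|\Gamma|=N^{1+O(1/k)}$, and $k\to\infty$ as $N\to\infty$. ∎

### C.2 Step 2: Sampling the Remainder

*Proof of Lemma 5.2.* With $M=J(x)$, the required mean is

$$V(z_{k+1/2})-V(z^s)-M[r_k]=\Big(\big(J(x+y)-J(x)\big)^\top q\ ;\ -\frac{R(x+y)-R(x)-J(x)y}\theta\Big).$$

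The first block of (12) has this mean. For the second, put $\varphi(h):=(f_j(x+hy)-f_j(x))/h$. Then $e_{k,q}=-\frac2{\theta h}\big(\varphi(h)-\varphi(h/2)\big)$. Its mean over $h$ telescopes to

$$-\frac1\theta\Big(\varphi(1)-\lim_{h\to0}\varphi(h)\Big)=-\frac{f_j(x+y)-f_j(x)-J_j(x)y}\theta .$$

Averaging over $j$ proves condition 1.

By smoothness, each entry of the second difference in (12) is at most $L\|hy/2\|^2$ in absolute value. Using $L\le LD=1$ and $\|r_{k,w}\|\le\min\{\rho,D\}$, we get

$$\|e_{k,w}\|\le L\|y\|\le\theta\rho,\qquad\|e_{k,q}\|_\infty\le\frac{L\|y\|^2}{2\theta}\le\frac{\theta\rho}2 .$$

For $\kappa=2$, (7) gives $\gamma\theta\rho=1/(100\sqrt{SK})$, and condition 2 follows. Finally, $\|e_t\|_{\pi_t}^2\le2\theta^2\rho^2\|\pi\|_1$. By (14),

$$\sum_t\eta_t^2\|e_t\|_{\pi_t}^2\le16SK(\gamma\theta\rho)^2\|\pi\|_1\le\|\pi\|_1/16 .\qquad\blacksquare$$

*Proof of Corollary 5.3.* An epoch uses $2n$ calls for $V(z^s)$, $N^{1+o(1)}$ calls for $M$, and at most $4N$ calls in the inner loop. In the original units, Theorem 4.2 and Lemma 5.2 give

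$$\mathbb E\,\epsilon(\bar z)\le\frac{200\lambda LD^2}{S^2\sqrt N}.$$

It suffices to stop at a power of two $S=O\big(1+N^{-1/4}\sqrt{\lambda LD^2/\varepsilon}\big)$. The expected number of epochs is at most $240S$, and $\lambda=N^{o(1)}$. Multiplying by the cost of an epoch gives the result. ∎
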